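# The Expressivity of Fixed-Precision Transformers Under Every Summation Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Cotterell showed that fixed-precision transformers with soft attention, strict masking and no positional encodings recognize exactly the languages of LTL[P], temporal logic with only the past operator. Their analysis ignores the order in which attention adds its terms, and floating-point addition is not associative. We study the model in IEEE arithmetic under an arbitrary summation order. In every order, the recognized class strictly contains LTL[P] and lies in AC⁰, and the languages common to all orders are exactly those of LTL[P]. For a bracketing that stays fixed as the input grows, the recognized star-free languages are those of LTL[P] if and only if the bracketing needs unboundedly many registers. We also characterize the regular languages recognized with pairwise summation, and show that left-to-right summation gives exactly the star-free languages in each standard format.

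## 1 Introduction

Transformers run on a fixed set of floating-point numbers, which makes their expressivity a question about formal languages. Li and Cotterell [LC25] answered it for soft attention with strict future masking and no positional encodings (NoPE): the recognizable languages are those definable in LTL[P]. Their proof treats an attention sum as depending only on how often each summand occurs. It also uses a constant bound on the number of nonzero attention weights. Both properties hold if a sum is computed exactly and rounded once. Both can fail if every addition is rounded.

Later work treats left-to-right summation. Nowak et al. [NCB26] show that it leads to the star-free languages. Li et al. [LSH+26] show that rotary encodings with algebraic frequencies add no regular language, whether sums are rounded once or from left to right. They leave two cases open. The first is a prescribed format such as float32, where the class might be smaller than star-free. The second is pairwise summation.

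In this paper, we let the summation order be an arbitrary family of trees and determine what remains of the LTL[P] characterization. Table 1 gives an overview. Our results also settle both open cases for IEEE formats, the second for the power-of-two form of pairwise summation.

| Summation order | Recognized languages | Theorem |
|---|---|---|
| Any order | Strictly more than LTL[P], within AC⁰ | 3.2, 3.3, 4.5 |
| Common to all orders | Exactly LTL[P] | 4.5 |
| Union over all orders | Regular ones are exactly FO[<, MOD] | 4.5 |
| Left to right | Exactly star-free, in every format | 4.1 |
| Height $n^{o(1)}$ | Those with a neutral letter are exactly the ones in LTL[P] | 4.2 |
| Streaming | Star-free ones are LTL[P] in all formats iff the rank is unbounded | 4.3 |
| Pairwise | Regular ones are exactly LTL[P, W] | 4.4 |

*Table 1: Roadmap of the results.*

One observation replaces the bounded attention span. A finite softmax denominator may have arbitrarily many nonzero terms, but these terms must form a tree of bounded Strahler number.

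## 2 Background

### 2.1 Strings and automata

We write $r\cdot w$ for the state that a deterministic finite automaton (DFA) reaches from state $r$ on the string $w$. A **component** is a strongly connected component of the DFA. The set $A(r)$ consists of the letters that label some transition inside the component of $r$. A DFA is **partially ordered** if every component is a single state. A letter is **neutral** for a language if inserting or deleting it never affects membership.

### 2.2 Logic and circuits

Formulas of LTL[P] are built from letter tests, Boolean connectives and $\mathbf P$. The formula $\mathbf P\phi$ holds at position $n$ if $\phi$ holds at some $m<n$. LTL[S] uses $\phi\,\mathbf S\,\psi$ instead, which holds at $n$ if $\psi$ holds at some $m<n$ and $\phi$ holds strictly between $m$ and $n$. A string of length $N$ is evaluated at position $N+1$.

FO[<] is first-order logic over positions. MOD adds the predicates "the position is congruent to $r$ modulo $q$". AC⁰ is the class of languages with nonuniform circuits of constant depth, polynomial size and unbounded fan-in. We use three known results.

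**Fact 2.1** [LC25, BF80]. A language is definable in LTL[P] iff it is accepted by a partially ordered DFA, iff it is regular and its minimal DFA is partially ordered.

**Fact 2.2** [Sch65, MP71, Kam68, GPSS80]. The following properties of a language are equivalent: it is star-free; it is recognized by a finite aperiodic monoid; it is definable in FO[<]; it is definable in LTL[S].

**Fact 2.3** [BCST92]. The regular languages in AC⁰ are exactly those definable in FO[<, MOD].

### 2.3 Floating-point formats

A **format** $\mathbb F$ is an IEEE 754 binary number system with $p$ significant bits and exponents $1-E,\dots,E$, where $E\ge p\ge3$. It includes subnormal numbers, $\pm\infty$ and NaN. The operations $\oplus,\ominus,\otimes,\oslash$ round to nearest with ties to even, and they overflow to $\pm\infty$. We identify the two zeros. Half, single and double precision are formats, and so is bfloat16.

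Let $\Omega$ be the largest finite number, and put
$$M=2^p,\qquad \eta=2^{2-E-p},\qquad \kappa=2E+p-1 .$$
Thus $\eta$ is the least positive number and $2^\kappa\eta=2^{E+1}$ overflows. The implemented exponential may be any function that maps $[-\infty,0]$ into $[0,1]$, preserves NaN, and satisfies $\exp(0)=1$ and $\exp(-\Omega)=0$.

### 2.4 Summation schemes

A **scheme** $\tau=(\tau_n)_{n\ge1}$ is a family of binary trees, where the leaves of $\tau_n$ are labeled bijectively by $1,\dots,n$. The sum $\bigoplus_{\tau_n}x_m$ places $x_m$ at leaf $m$ and applies $\oplus$ at each inner node. Deleting a leaf removes it and contracts its parent. Deleting a leaf that carries $0$ does not change the sum. The tree **induced** by a set of leaves is obtained by deleting all the others. A scheme is

- a **bracketing** if its leaves always appear in increasing order;
- **streaming** if it is a bracketing and deleting leaf $n+1$ from $\tau_{n+1}$ gives $\tau_n$;
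- **shallow** if $\tau_n$ has height $n^{o(1)}$.

Streaming schemes arise when one fixed bracketing is used and masked positions are filled with zeros.

**Example.** The scheme **seq** adds from left to right. The scheme **pair** splits $\tau_n$ after the largest power of two below $n$ and recurses. Both are streaming, and pair is shallow. Recursive halving is shallow but not streaming.

Given a set $X$ of leaves, assign rank $1$ to the leaves in $X$ and rank $0$ to the others. An inner node whose children have ranks $a,b$ gets rank $a+1$ if $a=b>0$, and $\max(a,b)$ otherwise. The **rank of $X$** is the rank of the root. The rank of a tree is the rank of the set of all its leaves. This is its Strahler number, which counts the registers needed to evaluate the sum [Ers58, ELS14].

## 3 Transformers

We first define the model, and then prove two bounds that hold for every scheme.

### 3.1 The transformer architecture

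**Assumption 3.1.** Following [LC25], we assume fixed precision, NoPE, soft attention, strict future masking, and recognition at an appended symbol EOS. In addition:

1. Both sums in attention are evaluated in a format $\mathbb F$ along a scheme $\tau$.
2. Position-wise maps are arbitrary maps between finite sets, as in [NCB26, LSH+26].

Each position $n$ holds a state $h_n\in\mathbb F^D$, which initially depends only on its symbol. Each of the finitely many layers has finitely many heads. A head has a score map $S$ and a value map $V$, both with values in $\mathbb F$. A vector-valued head counts as several heads. At position $n\ge2$, the head computes
$$e_m=\exp\Big(S(h_n,h_m)\ominus\max_{i<n}S(h_n,h_i)\Big),\qquad Z=\bigoplus_{\tau_{n-1}}e_m,\qquad o_n=\bigoplus_{\tau_{n-1}}(e_m\oslash Z)\otimes V(h_m).$$
The maximum is NaN if some score is NaN, and $o_1=0$. The new state is a function of the old state and the head outputs. The final state at EOS decides acceptance.

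We write $\mathcal T(\mathbb F,\tau)$ for the class of recognized languages. Dot products, feedforward networks, residual connections and layer normalization are all covered by these maps. Our upper bounds therefore apply to the architecture of [LC25].

### 3.2 From transformers to AC⁰

**Theorem 3.2.** For every format $\mathbb F$ and scheme $\tau$, we have $\mathcal T(\mathbb F,\tau)\subseteq\mathrm{AC}^0$.

*Proof.* See App. B.1. ∎

If the positions with $e_m>0$ have rank above $\kappa$, then $Z$ overflows and every weight vanishes. Otherwise their tree decomposes into at most $\kappa$ nested levels of paths. Along a path, rounded addition is an aperiodic computation, which takes constant depth. In particular, no summation order allows PARITY to be recognized.

### 3.3 From LTL[P] to transformers

**Theorem 3.3.** In every format, each LTL[P] language is recognized by a single transformer that is correct under all schemes.

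*Proof.* See App. B.2. ∎

Underflow lets a head test whether *exactly one* earlier position satisfies a formula, regardless of the summation order. Two such tests express $\mathbf P$. The second step follows the treatment of vanishing weights in [LC25].

## 4 Characterizations

We now identify the recognized languages for the main families of schemes.

### 4.1 Left-to-right summation

**Theorem 4.1.** For every format $\mathbb F$, the class $\mathcal T(\mathbb F,\mathrm{seq})$ is the class of star-free languages.

*Proof.* See App. C.1. ∎

The upper bound is essentially that of [NCB26]. The new part is that the lower bound needs no freedom in choosing the number system. We build a saturating counter and use its parity as a clock for erasing and writing one bit.

The regular languages recognized with algebraic rotary encodings and left-to-right sums are star-free [LSH+26, Theorem 1.1]. By Theorem 4.1, they are all recognized in the same IEEE format without encodings. This answers Open Problem 1 of [LSH+26] for these formats.

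### 4.2 Shallow schemes

**Theorem 4.2.** Let $\mathbb F$ be a format and $\tau$ a shallow scheme.

1. Every regular language in $\mathcal T(\mathbb F,\tau)$ is definable in LTL[P, MOD]. Some shallow scheme recognizes all LTL[P, MOD] languages.
2. A language with a neutral letter belongs to $\mathcal T(\mathbb F,\tau)$ iff it is definable in LTL[P].

*Proof.* See App. C.2. ∎

Part 2 does not assume that the language is regular. The tree may permute the summands and may change arbitrarily with $n$.

### 4.3 Streaming schemes

**Theorem 4.3.** Let $\tau$ be a streaming scheme.

1. If the ranks of the trees $\tau_n$ are unbounded, then in every format the star-free languages in $\mathcal T(\mathbb F,\tau)$ are exactly those of LTL[P].
2. If the ranks are at most $j$, then in every format with $E\ge p(j-1)$ the class $\mathcal T(\mathbb F,\tau)$ contains $c^*(ac^*bc^*)^*$. This language is star-free and is not definable in LTL[P].

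*Proof.* See App. C.3. ∎

**Example.** Fix $k\ge2$. Cut the positions into consecutive blocks, the $i$-th of length $i^{k-1}$. Sum the $i$-th block by $k-1$ nested left-to-right loops of $i$ iterations each, and add the blocks from left to right. This streaming scheme has height $O(n^{1/k})$ and rank at most $k+1$. By Theorem 4.3(2), the height $n^{o(1)}$ in Theorem 4.2(2) cannot be relaxed to $n^\varepsilon$ for any fixed $\varepsilon>0$.

### 4.4 Pairwise summation

Let $\mathrm{sh}(i,\lambda)$ be the unlabeled ordered tree that pair induces on the positions $i+1,\dots,i+\lambda$. The logic **LTL[P, W]** adds a window operator $\mathbf W_t$ for each ordered binary tree $t$. If $t$ has $\lambda$ leaves, then $\mathbf W_t\phi$ holds at $n$ iff there is a first position $i+1$ satisfying $\phi$, and $i+\lambda<n$, and $\mathrm{sh}(i,\lambda)=t$. All languages of this logic are regular.

An **encoding** is a sequence $\rho_1,\rho_2,\dots$ over a finite set of labels. With an encoding, the initial state at position $n$ may also depend on $\rho_n$. The encoding is **recurrent** if there is an $n_0$ with the following property: every block of labels starting at or after $n_0$ starts again infinitely often, with bounded gaps, within every residue class modulo every integer. Rotary encodings with algebraic frequencies are recurrent (Lemma C.4).

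**Theorem 4.4.** Let $\mathbb F$ be a format and $L$ a regular language. The following are equivalent.

1. $L\in\mathcal T(\mathbb F,\mathrm{pair})$.
2. $L$ is recognized over $\mathbb F$ with pairwise summation and some recurrent encoding.
3. Whenever the minimal DFA of $L$ reaches $r$ on $u$, and $y,y'\in A(r)^*$ and $v$ satisfy $\mathrm{sh}(|uy|,|v|)=\mathrm{sh}(|uy'|,|v|)$, we have $uyv\in L\Leftrightarrow uy'v\in L$.
4. $L$ is definable in LTL[P, W].

*Proof.* See App. C.4. ∎

The implication from 2 to 1 says that algebraic rotary encodings add no regular language under pair. This answers Open Problem 2 of [LSH+26] for this scheme in IEEE formats.

**Example.** The language $(cc)^*bbb$ is recognized under pair, because the first two $b$'s are added first exactly when an even number of $c$'s precedes them. The language $(cc)^*$ violates condition 3 with $v=\varepsilon$, so it is not recognized.

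### 4.5 Comparing all schemes

**Theorem 4.5.** Let $\mathbb F$ be a format.

1. $\bigcap_\tau\mathcal T(\mathbb F,\tau)=\mathcal T(\mathbb F,\mathrm{seq})\cap\mathcal T(\mathbb F,\mathrm{pair})=\mathrm{LTL}[\mathbf P]$.
2. For every scheme $\tau$, the class $\mathcal T(\mathbb F,\tau)$ strictly contains LTL[P].
3. The regular languages in $\bigcup_\tau\mathcal T(\mathbb F,\tau)$ are exactly those of FO[<, MOD].

*Proof.* See App. C.5. ∎

Thus no single order yields LTL[P]. In IEEE arithmetic, LTL[P] is exactly the class of languages that can be recognized independently of the order.

## A Trees and rounding

Three properties follow directly from the definition of rank.

- **(R1)** The rank is monotone in $X$, and deleting leaves outside $X$ does not change it.
- **(R2)** For $j\ge1$, a node has rank at least $j+1$ iff it or one of its descendants has two children of rank at least $j$.
- **(R3)** If a node has rank $j\ge1$, the nodes of rank $j$ in its subtree form a downward path, its **spine**. The spine ends at a leaf if $j=1$, and otherwise at a node with two children of rank $j-1$. All subtrees hanging off the spine have smaller rank.

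**Lemma A.1.** If all summands are nonnegative and the positive ones have rank above $\kappa$, then the sum is $\infty$.

*Proof.* Rounding is monotone. By induction on the tree, a node of rank $j\ge1$ has value at least the rounding of $2^{j-1}\eta$. This is $\infty$ for $j>\kappa$. ∎

**Lemma A.2.** Suppose all summands are $0$ or $1$, the ones have rank at most $j$, and $p(j-1)\le E$. Then the sum is at most $M^{j-1}$.

*Proof.* The case $j=1$ is clear. For rank $j\ge2$, induction bounds the value at the end of the spine by $2M^{j-2}\le M^{j-1}$. Each step up the spine adds at most $M^{j-2}$. Ties go to even, so $M^{j-1}\oplus M^{j-2}=M^{j-1}$, and monotonicity preserves the bound. ∎

**Lemma A.3.** In a tree of height $H$, a set of rank at most $j\ge1$ has at most $(H+1)^{j-1}$ elements.

*Proof.* A set of rank $1$ is a singleton. At most $H+1$ subtrees hang off a spine, so (R3) gives the induction step. ∎

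**Lemma A.4.** In a streaming scheme of unbounded rank, every infinite set $X$ with bounded gaps has unbounded rank in the trees $\tau_n$.

*Proof.* Choose $d$ such that every interval of $d$ positions meets $X$. Call the rank with respect to all leaves the full rank. A node of full rank at least $d$ has at least $d$ leaves. These form an interval, so the node has positive rank with respect to $X$. By (R2) and induction, full rank at least $d+j$ implies rank at least $j+1$ with respect to $X$. ∎

The last lemma is a variant of observations in [LLZM24, NCB26].

**Lemma A.5.** The maps $x\mapsto x\oplus c$, for $c\in\mathbb F$, generate an aperiodic monoid.

*Proof.* Let $f$ be a composition of such maps. If every constant is finite, then $f$ fixes NaN and is nondecreasing on the remaining finite chain. Hence each orbit is monotone and stabilizes.

Otherwise $f$ takes its values in $\{\pm\infty,\mathrm{NaN}\}$. Each generator either fixes such a value or sends it to NaN, so $f^3=f^2$. ∎

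## B Transformers

Fix a head and a position $n$. The number $e_m$ depends only on $h_n$, on $h_m$, and on the set $\Lambda_n=\{h_i:i<n\}$. If some $e_m$ is NaN, so is the output. Otherwise $Z\in[1,\infty]$.

In the latter case, call $m$ **live** if $e_m>0$ and $Z<\infty$. By Lemma A.1, the live positions have rank at most $\kappa$. A position that is not live has weight $0$. Its term in the output sum is $0$ if $V(h_m)$ is finite, and NaN otherwise.

### B.1 From transformers to AC⁰

**Lemma B.1.** Fix $\mathbb F$ and $j$. For every tree with $n$ leaves there is a circuit that decides whether the nonzero summands have rank at most $j$, and if so outputs their sum. Its depth is a constant and its size is a polynomial in $n$, both independent of the tree.

*Proof.* The predicate "node $v$ has rank at least $1$" is a disjunction over the leaves below $v$. By (R2), the predicate for rank $i+1$ is a disjunction of conjunctions of predicates for rank $i$. So these predicates have constant depth for all $i\le j+1$.

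We compute values $s_i(v)$ that equal the partial sum at $v$ whenever $v$ has rank at most $i$. Set $s_0(v)=0$. If $v$ has rank below $i$, set $s_i(v)=s_{i-1}(v)$.

Suppose $v$ has rank $i$. Its spine ends at the unique node $b$ of its subtree that has rank $i$ and no child of rank $i$. For every candidate $b$, the path from $b$ to $v$ is fixed by the tree. Start with the summand at $b$ if $b$ is a leaf, and otherwise with the rounded sum of the $s_{i-1}$-values of its children. Then apply the maps $x\mapsto x\oplus s_{i-1}(b')$, where $b'$ runs upward through the nodes hanging off the path.

By Lemma A.5, this is a product in a fixed aperiodic monoid. By Facts 2.2 and 2.3, it has constant-depth circuits of polynomial size. By (R3), the result is correct for the true end of the spine, which the rank predicates select. There are $O(n^2)$ pairs $(v,b)$ and $j$ stages. ∎

*Proof of Theorem 3.2.* Suppose the states of one layer have been computed at all positions. Disjunctions give the sets $\Lambda_n$, and constant-size tables give the numbers $e_m$. A further disjunction detects NaN.

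Apply Lemma B.1 with $j=\kappa$. It either returns $Z$ or reports a rank above $\kappa$, in which case $Z=\infty$ by Lemma A.1. Tables now give the terms of the output sum. If one of them is NaN, so is the output. Otherwise every nonzero term belongs to a live position, and Lemma B.1 applies again.

A table gives the next state. Each layer thus costs constant depth and polynomial size. ∎

### B.2 From LTL[P] to transformers

A **feature** is a finitely-valued quantity that some transformer stores in the state at every position. Stacking layers makes any function of finitely many features a feature.

For a Boolean feature $\phi$, a head **attends to $\phi$** if it gives score $0$ to the positions satisfying $\phi$, and score $-\Omega$ and value $0$ to the others. If no earlier position satisfies $\phi$, the output is $0$. Otherwise $e_m$ is $1$ where $\phi$ holds and $0$ elsewhere.

**Lemma B.2.** If $\phi$ is a feature, then so is $\mathbf P\phi$, by a construction that does not depend on the scheme.

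*Proof.* Attend to $\phi$ with value $\eta$. If exactly one earlier position satisfies $\phi$, then $Z=1$ and the output is $\eta$. If at least two do, then $Z\ge2$ in every order. Every weight is then at most $1/2$, so its product with $\eta$ rounds to $0$.

Hence $\mathrm{One}(\phi)$, meaning "exactly one earlier position satisfies $\phi$", is a feature. The formula $\phi\land\mathrm{One}(\phi)$ holds only at the second position satisfying $\phi$. Therefore
$$\mathbf P\phi=\mathrm{One}(\phi)\lor\mathrm{One}\big(\phi\land\mathrm{One}(\phi)\big).\qquad∎$$

*Proof of Theorem 3.3.* Use induction on the formula, with Lemma B.2 for $\mathbf P$. ∎

A feature **singles out** a position if it holds nowhere else. The formula $\neg\mathbf P\top$ singles out position $1$, and $\phi\land\neg\mathbf P\phi$ singles out the first position satisfying $\phi$. If $\psi$ singles out a position, then $\mathbf P\psi\land\neg\mathbf P\mathbf P\psi$ singles out the next one. Moreover, $\mathbf P(\psi\land\phi)$ lets later positions read $\phi$ there. In particular, any bounded number of initial positions can be read.

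We need two further constructions.

**Lemma B.3.** If features single out three positions before $n$, then position $n$ can determine which two of them $\tau_{n-1}$ combines first.

*Proof.* Attend to the three positions with values $1/2$, $M$ and $-M$. Then $Z=3$, and the weight $\alpha=1\oslash3$ lies in $(1/4,3/8)$. The terms are some $s\in[1/8,3/16]$ and $\pm M\alpha$.

Both floating-point neighbors of $M\alpha$ are at distance $1/2$. So $s$ is absorbed when it is added to either large term. The output is therefore $s$ if the two large terms are combined first, and $0$ otherwise. Use one head for each pair. ∎

**Lemma B.4.** Suppose the attended positions induce a bracketing of rank at most $j$, where $p(j-1)\le E$. Suppose their nonzero values are $1,-1,1,-1,\dots$ in this order. Then the output is $0$ iff the number of nonzero values is even.

*Proof.* By Lemma A.2, $Z\le2^E$, so the common weight $\alpha$ is positive. The terms below any node are consecutive, so their exact sum is $-\alpha$, $0$ or $\alpha$. Hence no addition incurs a rounding error. ∎

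### B.3 Positions that have no effect

**Lemma B.5.** Fix a head, a position $n$ and a set $J$ of earlier positions. Suppose that, for each state occurring on $J$, the earlier positions outside $J$ with that state have rank above $\kappa$ in $\tau_{n-1}$. Then deleting $J$ does not change the output.

*Proof.* The set $\Lambda_n$ is unchanged, and so are the numbers $e_m$. If one of them is NaN, both outputs are NaN.

If some $m\in J$ has $e_m>0$, then $Z=\infty$ with or without $J$, by Lemma A.1. Otherwise $J$ contributes only zeros to $Z$. In both cases $Z$ is unchanged and no position of $J$ is live. The terms of $J$ are thus $0$ or NaN. If one is NaN, a position outside $J$ with the same state also contributes NaN. ∎

The **profile** of a position is the tuple of its states in all layers. There are finitely many profiles. A string $w$ **saturates** a profile up to $N$ if the positions of $w$ with that profile have rank above $\kappa$ in $\tau_n$ for all $|w|\le n\le N$.

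**Lemma B.6.** Let $wyv$ and $wy'v$ have length at most $N$. Suppose $w$ saturates up to $N$ the profiles of all positions of $y$ and of $y'$. The two strings get the same decision in each of the following cases:

- (a) $|y|=|y'|$.
- (b) The scheme is streaming, the positions of $w$ and $v$ induce the same ordered tree in both strings, and any encoding gives $v\,\mathrm{EOS}$ the same labels in both.

*Proof.* We show that corresponding positions of $v\,\mathrm{EOS}$ have equal states, by induction on the layer. The initial states agree. For each head, Lemma B.5 lets us delete the positions of $y$ and of $y'$. The remaining states agree, and under (a) or (b) they are summed along the same tree. ∎

## C Characterizations

### C.1 Left-to-right summation

*Proof of Theorem 4.1.*

**Upper bound.** By induction on the layer, "position $n$ has state $h$" is definable in FO[<], and hence so is $\Lambda_n$. For fixed $h_n$ and $\Lambda_n$, the numbers $e_m$ are definable. By Lemma A.5 and Fact 2.2, so is their left-to-right sum $Z$. For each fixed value of $Z$, the same argument applies to the output sum.

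**Integer sums.** By Fact 2.2, the lower bound follows once features are closed under $\mathbf S$. Let a head attend to all positions, with integer values in $[-M,M]$.

For $n>M$ we have $Z=M$, so every weight is exactly $1/M$. All multiples of $1/M$ in $[-1,1]$ are representable, and $1\oplus(1/M)=1$. Thus $M$ times the output is the running sum of the values, computed exactly except that $\pm(M+1)$ becomes $\pm M$. Our sums never leave this range.

A position $n\le M$ can read all earlier values and obtain the same result from a table. Running sums of this kind are therefore features.

**A clock.** To compute $\phi\,\mathbf S\,\psi$, call a position a *set event* if $\psi$ holds there, and a *clear event* if $\neg\phi\land\neg\psi$ holds there. The formula holds at $n$ iff there is an earlier event and the last one is a set event.

Let $\gamma_n$ be the running sum over the positions before $n$, with value $1$ at set events, $-1$ at clear events and $0$ elsewhere. This is a counter clamped to $[-M,M]$. Call an event a *move* if it changes the counter.

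Position $n$ knows from $\gamma_n$ whether it is a move. Each move flips the parity of the counter, so the position also knows whether it is an odd-numbered or an even-numbered move. Put $d=1$ at a set event and $d=0$ at a clear event.

**Erasing and writing.** Define two more running sums, to which only moves contribute.

- In $X$, odd-numbered moves contribute $M$, and even-numbered moves contribute $d-M$.
- In $Y$, the first move contributes $d$, even-numbered moves contribute $M$, and later odd-numbered moves contribute $d-M$.

Adding $M$ sends both $0$ and $1$ to $M$, and adding $d-M$ then gives $d$. So $X$ equals the bit $d$ of the last move when the counter is even, and $Y$ equals it when the counter is odd. Before any move, $X=0$.

If $\gamma_n=M$, the last event was a set event. If $\gamma_n=-M$, it was a clear event. Otherwise the last event, if there is one, was a move, and $X$ or $Y$ gives its type. Hence $\phi\,\mathbf S\,\psi$ is a feature. ∎

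### C.2 Shallow schemes

Fix a transformer and a shallow scheme. Let $H(N)=N^{o(1)}$ bound the heights of $\tau_1,\dots,\tau_N$, and put $\sigma=(H(N)+1)^{\kappa-1}+1$. By Lemma A.3, any $\sigma$ leaves of one of these trees have rank above $\kappa$.

Given $N$, call a position **fresh** if fewer than $\sigma$ earlier positions have its profile. A string has at most $B(N)=N^{o(1)}$ fresh positions, where $B(N)$ is $\sigma$ times the number of profiles. Lemma B.6(a) gives the following rule:

> **(∗)** If the last position is fresh in neither $wa$ nor $wb$, then $wav$ and $wbv$ get the same decision whenever $|wav|\le N$.

**Lemma C.1.** If the recognized language is regular, then each state of its minimal DFA has at most one successor in its own component.

*Proof.* Suppose $r\cdot a\ne r\cdot b$ both lie in the component of $r$. Choose $u$ reaching $r$, loops $ax$ and $bx'$ at $r$ of length at most $k$, and a string $v$ distinguishing $r\cdot a$ from $r\cdot b$. Choose $N\ge|u|+kB(N)+1+|v|$.

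Start with $w=u$. If the last position of $wa$ is fresh, append $ax$ to $w$. Otherwise, if the last position of $wb$ is fresh, append $bx'$. Repeat until neither is fresh.

Each round creates a fresh position, so there are at most $B(N)$ rounds. The final $w$ still reaches $r$, and (∗) contradicts the choice of $v$. ∎

**Lemma C.2.** If the recognized language $L$ has a neutral letter $c$, then $L$ is regular.

*Proof.* We first prove a compression claim. Let $|w_1|=|w_2|$, and let $v$ and $N$ be given. Then there is a string $v'$ with $|v'|\le2B(N)$ such that
$$w_ivy\in L\iff w_iv'y\in L\qquad\text{for } i=1,2,$$
whenever $|w_1|+|v|+2B(N)+|y|\le N$.

Write $v$ letter by letter after both $w_1$ and $w_2$. Before each letter, insert copies of $c$ for as long as a $c$ would be fresh in at least one of the two strings. This inserts at most $2B(N)$ letters. Every original letter now occupies a position at which $c$ would be fresh in neither string.

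Going from right to left, replace by $c$ each original letter that is fresh in neither string. At each replacement the preceding prefix is still unchanged, so (∗) preserves both decisions. At most $2B(N)$ original letters survive. Deleting all copies of $c$ from this part gives $v'$ and proves the claim.

Now choose $m_0$ such that $2B(3m)<m$ for all $m\ge m_0$. Let $x$ have length $m\ge m_0$. Apply the claim with empty $w_i$, with $v=x$ and with $N=3m$. We obtain a shorter string $x'$ that no continuation of length at most $m$ distinguishes from $x$.

Suppose some continuation distinguishes them, and let a shortest one, $v$, have length $k>m$. Apply the claim with $w_1=x$, $w_2=x'c^{m-|x'|}$ and $N=3k$. This gives a shorter distinguishing continuation, a contradiction.

Every string of length at least $m_0$ is therefore Myhill–Nerode equivalent to a shorter one, so $L$ is regular. ∎

*Proof of Theorem 4.2.* **Part 1.** By Lemma C.1, every component is a cycle or a single state. Number the states around each cycle, and let $q$ be a common multiple of the cycle lengths. Annotate each input letter with its position modulo $q$.

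Consider the current component together with the current state's number minus the time, taken modulo the cycle length. This pair evolves deterministically on annotated letters, and it changes only when the component changes. It therefore defines a partially ordered DFA. By Fact 2.1, its final value is definable in LTL[P, MOD]. That value and the length modulo $q$ determine acceptance.

For attainment, enumerate all pairs $(r_j,q_j)$ of a residue and a modulus. In $\tau_n$, group the leaves into consecutive triples. Bracket the $j$-th triple to the left if $n+1\equiv r_j\pmod{q_j}$, and to the right otherwise. Combine the triples and leftover leaves in a balanced tree.

This scheme has height $O(\log n)$. Positions after $3j$ read the $j$-th modular predicate by Lemma B.3, and the finitely many earlier positions can be singled out. Lemma B.2 then gives all of LTL[P, MOD].

**Part 2.** A recognized language with a neutral letter is regular by Lemma C.2. The neutral letter makes each state of the minimal DFA its own successor. By Lemma C.1, all components are single states, and Fact 2.1 applies. The converse is Theorem 3.3. ∎

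### C.3 Streaming schemes

**Lemma C.3.** Let $\tau$ be streaming with unbounded rank, and allow a recurrent encoding. Let $z$ be a nonempty string with letter set $A$, and let $u$ be any string. For all large $K$ and all $y\in A^*$, the string $w=uz^K$ saturates the profile of every position of $y$ in $wy$, up to every $N$.

*Proof.* We claim that for each layer $\ell$ there are $K_\ell$ and a map $g_\ell$ with the following property. In every string $uz^{K_\ell}y$ with $y\in A^*$, a position $n$ of $y$ with letter $a$ has state $g_\ell(a,\rho_n)$ at layer $\ell$. For $\ell=0$, choose $K_0$ so that the prefix has length at least $n_0$.

Assume the claim for $\ell$. Consider $a\in A$ and a label $\rho$ that occurs after $n_0$. By recurrence, the pair $(a,\rho)$ occurs with bounded gaps along $uzzz\cdots$. By Lemma A.4, we can choose $K_{\ell+1}\ge K_\ell$ such that each of the finitely many states $g_\ell(a,\rho)$ occurs with rank above $\kappa$ inside $uz^{K_{\ell+1}}$.

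For a query after this prefix, Lemma B.5 lets us delete all earlier positions that lie beyond the prefix. Since $\tau$ is streaming, the remaining tree does not depend on the query position. Each head output therefore depends only on the query's state. This proves the claim for $\ell+1$.

Beyond a fixed prefix, the whole profile is thus a function of the letter and the label. One more application of Lemma A.4 saturates all these profiles. ∎

*Proof of Theorem 4.3.* **Part 1.** Let $L$ be star-free and recognized. Let $r$ be a state of its minimal DFA with $A(r)\neq\emptyset$. Choose $u$ reaching $r$, and a loop $z$ at $r$ with letter set $A(r)$.

By Lemmas C.3 and B.6(a), the strings $uz^Kav$ and $uz^Kbv$ get the same decision for all $a,b\in A(r)$ and all $v$. Hence $r\cdot a=r\cdot b$.

Some letter keeps $r$ inside its component, so all letters of $A(r)$ do. This holds at each state of the component. The component is therefore a cycle that each letter of $A(r)$ rotates by one step. Aperiodicity forces the cycle to have length one, and Fact 2.1 applies. The converse is Theorem 3.3.

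**Part 2.** Attend to all positions, with value $1$ at $a$, value $-1$ at $b$ and value $0$ at $c$. As long as the non-neutral letters alternate starting with $a$, Lemma B.4 shows that the output is nonzero iff the last of them is $a$.

Mark a position if it carries $a$ and has nonzero output, or carries $b$ and has output zero. The first violation of alternation is marked, and no earlier position is. Accept iff no position is marked and the output at EOS is zero.

The minimal DFA of this language is aperiodic and has a component with two states. ∎

### C.4 Pairwise summation

A rotary encoding with frequencies $\theta_1,\dots,\theta_k$ labels position $n$ with the rounded sines and cosines of $n\theta_1,\dots,n\theta_k$. Its scores depend on the labels of the query and the key, which our model can keep in the state. The next lemma is Lemma 4.1 of [LSH+26], with bounded gaps added by compactness.

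**Lemma C.4.** A rotary encoding with real algebraic frequencies is recurrent.

*Proof.* Let $G$ be the closure of $\mathbb Z\theta$ in $(\mathbb R/2\pi\mathbb Z)^k$, and let $m\ge1$. A character $a\in\mathbb Z^k$ that is trivial on $m\theta$ satisfies $m\langle a,\theta\rangle\in2\pi\mathbb Z$. Since $\pi$ is transcendental, $\langle a,\theta\rangle=0$. Hence the nonnegative multiples of $m\theta$ are dense in $G$.

The rounded sine and cosine have finitely many discontinuities on the circle. The multiples of a nonzero frequency hit each of them at most once. So there is $n_0$ such that, for $n\ge n_0$, any block of labels starting at $n$ is constant on a neighborhood $U$ of $n\theta$ in $G$.

By density and compactness, finitely many of the sets $U-jm\theta$ with $j\ge0$ cover $G$. This gives bounded gaps in every residue class modulo $m$. ∎

Under pair, the tree induced on an interval splits between $m$ and $m+1$, where $m$ is the candidate divisible by the largest power of two. For a power of two $q$, this has two consequences.

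- **(S1)** If $\lambda\le q$, then $\mathrm{sh}(i,\lambda)$ depends only on $i\bmod q$. Indeed, at most one candidate is a multiple of $q$, and it is then the root split. The residue determines the valuations of all other candidates.
- **(S2)** The tree $\mathrm{sh}(i,q+1)$ determines $i\bmod q$, because its root split is at a multiple of $q$.

By (S1), each window operator is expressible in LTL[P, MOD]. So LTL[P, W] defines only regular languages.

*Proof of Theorem 4.4.* The implication 1 ⇒ 2 holds because a constant encoding is recurrent.

**2 ⇒ 3.** We may assume $A(r)\ne\emptyset$. Let $z$ be a loop at $r$ with letter set $A(r)$, and let $q\ge|v|$ be a power of two. Take $w=uz^K$ from Lemma C.3, with $q\mid K$. We compare
$$wz^jyv\qquad\text{and}\qquad wz^{j'}y'v,\qquad q\mid j,\quad q\mid j'.$$
These strings have the same membership as $uyv$ and $uy'v$, respectively. Put $i=|wz^jy|$ and $i'=|wz^{j'}y'|$. Each ranges over all large members of a residue class modulo $q|z|$. By (S1), the two copies of $v$ induce the same tree.

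Choose $i\ge n_0$ with $P\le i\le2P-|v|$ for some power of two $P\ge|w|$. By recurrence, the admissible values of $i'$ that give $v\,\mathrm{EOS}$ the same labels have bounded gaps. One of them therefore satisfies $P'\le i'\le2P'-|v|$ for a power of two $P'\ge|w|$.

In each string, $w$ lies in the left half of a dyadic interval and $v$ lies in the right half. So $w$ and $v$ together induce the same tree in both strings. Lemma B.6(b) gives equal decisions.

**3 ⇒ 4.** Taking $y$ and $y'$ to be single letters shows that all letters of $A(r)$ act alike at $r$. As in App. C.3, the run stays in the component of $r$ exactly while it reads letters of $A(r)$.

Let $q$ be a power of two that is at least the number of states. Take $y=\varepsilon$ and $y'=a^q$ with $a\in A(r)$. By (S1), no string of length at most $q$ distinguishes $r$ from $r\cdot a^q$, so these states are equal. Hence, for $y\in A(r)^*$, the state $r\cdot y$ depends only on $r$ and $|y|\bmod q$.

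Call a position an *exit* if the run changes component there. The number of exits is bounded by the number of states. An exit is *early* if more than $q$ letters remain, counting its own.

A finite disjunction guesses the number of early exits, their letters, and their positions modulo $q$. The guess determines the state entered at each of them. After a state $r$ is entered, the next exit is the first later position whose letter is outside $A(r)$. So LTL[P] formulas single out the successive exits and check their letters. They also check that the guessed exits are early and that the next one, if any, is not. By (S2), window operators check the residues. By induction on the exits, only the correct guess passes.

Write the input as $uyv$. Here $u$ ends at the last early exit, or is empty if there is none. The string $v$ begins at the following exit, or is empty if there is none. Then $|v|\le q$ and $y\in A(r)^*$, where $r$ is the state after $u$.

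The formula knows $r$ and $|u|\bmod q$. It reads $v$ using $\mathbf P$, and it reads $\mathrm{sh}(|uy|,|v|)$ using a window operator. If $A(r)=\emptyset$, then $y$ is empty and $r\cdot v$ decides membership.

Otherwise, by (S1), these data determine the least $j<q$ with $\mathrm{sh}(|u|+j,|v|)=\mathrm{sh}(|uy|,|v|)$. By condition 3, the state $r\cdot a^jv$, for any $a\in A(r)$, decides membership.

**4 ⇒ 1.** To evaluate $\mathbf W_t\phi$, single out each position of the window. A binary tree is determined by which pair it combines first in each triple of leaves. Lemma B.3 therefore recovers the induced tree. Lemma B.2 handles $\mathbf P$. ∎

### C.5 Comparing all schemes

*Proof of Theorem 4.5.* **Part 1.** A language recognized under seq is star-free by Theorem 4.1. The scheme pair is streaming with unbounded rank. So if the language is also recognized under pair, it is definable in LTL[P] by Theorem 4.3(1). Theorem 3.3 gives the reverse inclusions.

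**Part 2.** Suppose every language in $\mathcal T(\mathbb F,\tau)$ is definable in LTL[P]. Consider strings over $\{b,c\}$ of any length $N$ with exactly three $b$'s. By Lemma B.3, those in which $\tau_N$ combines a specified pair of $b$'s first form a recognized language.

These three languages are aperiodic. So there is $d$ such that the same pair is combined first whenever all four runs of $c$ have length at least $d$. Call a set of positions *spread* if at least $d$ other positions separate its members from each other and from both ends.

The pair combined first cannot be the outer pair. To see this, take a spread set $x_1<x_2<x_3<x_4$ and write $\wedge$ for the lowest common ancestor. The triples $\{x_1,x_3,x_4\}$ and $\{x_2,x_3,x_4\}$ would give
$$x_1\wedge x_3=x_3\wedge x_4=x_2\wedge x_3 .$$
But the triple $\{x_1,x_2,x_3\}$ would place $x_1\wedge x_3$ strictly below $x_2\wedge x_3$.

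Every spread set is therefore summed from left to right, or every spread set is summed from right to left. In both cases it induces a bracketing of rank at most $2$.

Now attend to the letters $a$ and $b$ with values $1$ and $-1$, and accept iff the output at EOS is zero. By Lemma B.4, this transformer accepts $c^d(ac^dbc^d)^K$ and rejects $c^d(ac^dbc^d)^Kac^d$ for every $K$. No partially ordered DFA does this, since its run on an infinite string is eventually constant. This contradicts Fact 2.1.

**Part 3.** The upper bound follows from Theorem 3.2 and Fact 2.3. Conversely, by Fact 2.2, an FO[<, MOD] language is definable in LTL[S] with predicates for a single modulus $q$.

For $n\ge3q$, let $\tau_n$ group its first $3q$ leaves into $q$ triples. Bracket the $j$-th triple to the left iff $n+1\equiv j\pmod q$. Add the triples, and then the remaining leaves, from left to right. The smaller trees are arbitrary.

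By Lemma B.3, the position modulo $q$ is a feature. Heads that attend only to positions after $3q$ sum from left to right. So the construction in App. C.1, with tables for $n\le3q+M$, finds the type of the last event after position $3q$. If there is no such event, we read the first $3q$ positions directly. Features are thus closed under $\mathbf S$. ∎

## D Related work

**Bounded attention span.** The bound on the number of nonzero weights used in [LC25] goes back to [MS23]. For sums rounded once, [LSH+26] reprove the upper bound by showing that capped counts of states stabilize. Lemmas B.5 and C.3 follow this idea, with ranks in place of counts. The greedy choice of fresh positions in App. C.2 resembles the input restrictions of [Hah20].

**Rounded addition.** Monotonicity of rounded addition gives an AC⁰ bound in [LLZM24] and a star-free bound in [NCB26]. Both arguments assume left-to-right sums, and we use the same fact along each spine. Park et al. [PPH26] use non-associativity to detect the order of three tokens. Lemma B.3 uses it to detect the shape of the summation tree.

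**Positional encodings.** LTL[P, MOD] describes periodic rotary encodings [JSLC26]. Theorem 4.2 shows that the summation order alone can supply the same predicates. The step from 2 to 3 in Theorem 4.4 combines the recurrence argument of [LSH+26] with control of the induced tree.

**Neutral letters.** Theorem 4.2(2) is a Crane Beach property in the sense of [BIL+05], where the corresponding property is shown to fail for AC⁰.

## E Limitations

Our constructions use position-wise maps as lookup tables, some of them very large. Unlike [LC25], we do not compile them into ReLU layers with layer normalization. The upper bounds do not depend on this convention.

We normalize weights before multiplying by values, as in [LC25], and use the same tree for both sums. The rank bound relies on overflow to $\infty$. Saturating arithmetic, compensated summation and kernels that divide after summing the values are not covered.

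We do not characterize the non-regular languages recognized under pairwise summation, or the full class for bounded-rank schemes other than seq. The impossibility results concern correctness at all lengths. In single precision, the strings that witness them can be far longer than practical contexts.
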